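# A SHORT PROOF OF THE TOPOLOGICAL ASYMPTOTIC FOR THE PLANAR HELMHOLTZ EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samet, Amstutz, and Masmoudi computed the first variation of a cost function when a small circular Dirichlet hole is made in a bounded planar domain. The state solves the Helmholtz equation with an impedance condition on part of the boundary, and the cost is a differentiable function of the field near the boundary. We give a short proof of their theorem under its original assumptions. The proof rests on one estimate, obtained by testing the equation with a truncated logarithm. It needs no Dirichlet-to-Neumann operator, Bessel function, Green function, or uniform inf-sup condition.

**Key words.** topological asymptotic, topological gradient, Helmholtz equation, adjoint equation, Galerkin orthogonality

**AMS subject classifications.** 49Q10, 49Q12, 35J05, 35B25

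## 1. Introduction.

In topological optimization one has to decide where a domain should be perforated. The topological gradient, which goes back to Schumacher [14] and to Sokołowski and Żochowski [15], answers this question to first order. Masmoudi [9] computed it for Dirichlet holes by means of an adjoint method and a domain truncation. Samet, Amstutz, and Masmoudi [12, Theorem 3.6] then treated the operator $\Delta+k^2$, with $k\neq0$ and $\Im k\ge0$, in a bounded planar domain with Dirichlet and impedance boundary conditions. For a differentiable cost depending on the field near the boundary, they proved that a Dirichlet hole $B(x,\varepsilon)$ produces the variation

$$j(\varepsilon)-j(0)=\frac{-2\pi}{\log\varepsilon}\,\Re\big(u_\Omega(x)\overline{p_\Omega(x)}\big)+o\Big(\frac{-1}{\log\varepsilon}\Big),\tag{1.1}$$

where $u_\Omega$ and $p_\Omega$ are the direct and adjoint states of the domain without a hole.

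Their proof replaces a neighborhood of the hole by a Dirichlet-to-Neumann operator. It expands this operator in Bessel functions, estimates the modes uniformly, and concludes with an inf-sup condition and a Lagrangian. Pommier and Samet [11] extended the result to holes of other shapes, and Le Louër and Rapún [8] revisited the free space problem by series expansions. A second route is to approximate the perturbed field by a corrector built from a fundamental solution or a Green function, and to control the remainder by a stability estimate which is uniform in $\varepsilon$. It is used, for various equations, in [1, 2, 5, 10]. This route can give much finer remainders than (1.1), but it requires both the corrector and the stability estimate.

In this paper, we construct no approximation of the perturbed field. Once extended by zero, this field is a Galerkin approximation of $u_\Omega$. Testing the error against a function multiplied by a truncated logarithm gives one elementary estimate, Lemma 3.1. Two applications of it bound the error, and a third one gives (1.1). Thus stability and asymptotics come from the same computation.

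The ingredients are classical. Logarithmic test functions are those of Cioranescu and Murat [6]. The error bound follows the Aubin–Nitsche duality argument, in the form given by Schatz [13] for indefinite problems. The closest work in spirit is that of Bonnetier, Dapogny, and Vogelius [3], who adapt an idea of Capdeboscq and Vogelius [4] to small Dirichlet patches on the boundary in a coercive problem. They obtain a representation formula involving a capacity and a limit measure. Our contribution is the combination of these ideas into a direct proof of (1.1).

The problem and its adjoint are described in section 2, and the expansion is proved in section 3. The standard proof of existence and uniqueness is given in section 4. No result of [12] is used.

## 2. A waveguide problem.

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary $\Gamma$. Let $\Gamma_1,\dots,\Gamma_N$, $N\ge1$, be disjoint nonempty open parts of $\Gamma$. We denote their union by $\Gamma'$ and set $\Gamma_0=\Gamma\setminus\Gamma'$. The wave number satisfies $k\in\mathbb C\setminus\{0\}$ and $\Im k\ge0$. The state $u=u_\Omega$ solves

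$$\left\{\begin{array}{ll}\Delta u+k^2u=0&\text{in }\Omega,\\ u=0&\text{on }\Gamma_0,\\ \partial_nu-iku=h_m&\text{on }\Gamma_m,\quad m=1,\dots,N.\end{array}\right.\tag{2.1}$$

We work in $\mathcal V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\}$, with the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ of $H^1(\Omega)$, and we set

$$a(w,v)=\int_\Omega(\nabla w\cdot\nabla\bar v-k^2w\bar v)-ik\int_{\Gamma'}w\bar v,\qquad l(v)=\sum_{m=1}^N\langle h_m,\bar v\rangle .$$

As in [12], the data $h_m$ are taken such that $l$ is a continuous semilinear form on $\mathcal V$. Apart from this, we use only that $l$ vanishes on $H^1_0(\Omega)$.

We place the origin at the point $x\in\Omega$, and we write $r=|y|$ and $B_s=B(0,s)$. We fix any $R>0$ with $\overline{B_R}\subset\Omega$ and set $\rho=R/2$. For $0<\varepsilon\le R$, let $\Omega_\varepsilon=\Omega\setminus\overline{B_\varepsilon}$, and let $\Omega_0=\Omega$. The letter $C$ stands for constants independent of $\varepsilon$ and of the functions $v,w,q$ and the form $F$ below.

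**2.1. The extension by zero.** For $0<\varepsilon<\rho$, the perturbed state $u_\varepsilon$ solves (2.1) in $\Omega_\varepsilon$, with $u_\varepsilon=0$ on $\partial B_\varepsilon$. We extend it by zero in the hole and define

$$\mathcal V_\varepsilon=\{v\in\mathcal V:v=0\text{ in }B_\varepsilon\},\qquad\mathcal V_0=\mathcal V,\qquad u_0=u .$$

For $0\le\varepsilon<\rho$, the variational problem is then

$$u_\varepsilon\in\mathcal V_\varepsilon,\qquad a(u_\varepsilon,v)=l(v)\quad\forall v\in\mathcal V_\varepsilon.\tag{2.2}$$

**Proposition 2.1.** *Problem (2.2) has a unique solution. Moreover, for every continuous linear form $F$ on $\mathcal V$, there is a unique $q\in\mathcal V$ such that*

$$a(v,q)=F(v)\quad\forall v\in\mathcal V,\tag{2.3}$$

*and $\|q\|\le C\|F\|_{\mathcal V'}$.*

This is proved in section 4. It contains no bound on $u_\varepsilon$ which is uniform in $\varepsilon$. By subtraction, the error $e_\varepsilon=u-u_\varepsilon$ satisfies

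$$a(e_\varepsilon,v)=0\quad\forall v\in\mathcal V_\varepsilon,\qquad e_\varepsilon=u\quad\text{in }B_\varepsilon.\tag{2.4}$$

**2.2. The cost function and the adjoint state.** We introduce on $\mathcal V$ a weaker inner product, which ignores the gradient near the hole:

$$(w,v)_*=\int_\Omega w\bar v+\int_{\Omega_R}\nabla w\cdot\nabla\bar v,\qquad\|v\|_*^2=(v,v)_* .$$

The trace theorem in $\Omega_R$ gives $\|v\|_{L^2(\Gamma)}\le C\|v\|_*$. Hence, by the definition of $a$,

$$\|v\|^2\le|a(v,v)|+C\|v\|_*^2\quad\forall v\in\mathcal V.\tag{2.5}$$

The cost is $j(\varepsilon)=J(u_\varepsilon)$, where $J:\mathcal V\to\mathbb R$ satisfies the following assumption.

*Hypothesis 1.* There is a linear form $L$ on $\mathcal V$, continuous for $\|\cdot\|_*$, such that

$$J(u+h)=J(u)+\Re L(h)+o(\|h\|_*)\quad\text{as }\|h\|_*\to0 .$$

In [12], $J$ depends only on the restriction of the field to $\Omega_R$ and is differentiable for the norm of $H^1(\Omega_R)$. That norm is bounded by $\|\cdot\|_*$, so every such $J$ satisfies Hypothesis 1. The adjoint state $p=p_\Omega\in\mathcal V$ is defined, as in [12], by

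$$a(v,p)=-L(v)\quad\forall v\in\mathcal V.\tag{2.6}$$

We recall two standard facts [7, sections 6.3.1 and 5.6]. The first is interior regularity: if $w\in H^1(B_R)$ and $\Delta w\in L^2(B_R)$, then

$$\|w\|_{H^2(B_\rho)}\le C\big(\|\Delta w\|_{L^2(B_R)}+\|w\|_{H^1(B_R)}\big).\tag{2.7}$$

In particular, $u\in H^2(B_\rho)$. The second is the Sobolev embedding in dimension two:

$$\|\nabla w\|_{L^4(B_\rho)}+\|w\|_{C^{0,1/2}(\overline{B_\rho})}\le C\|w\|_{H^2(B_\rho)}.\tag{2.8}$$

**Lemma 2.2.** *If $|F(v)|\le M\|v\|_*$ for all $v\in\mathcal V$, then the solution to (2.3) satisfies $\|q\|_{H^2(B_\rho)}\le CM$.*

*Proof.* Proposition 2.1 gives $\|q\|\le CM$. For $v\in C_c^\infty(B_R)$ we have $\|v\|_*=\|v\|_{L^2(B_R)}$, so (2.3) gives $\|\Delta\bar q+k^2\bar q\|_{L^2(B_R)}\le M$. We conclude by (2.7). □

In particular, $p\in H^2(B_\rho)$, and the values $u(0)$ and $p(0)$ are well defined.

## 3. The topological asymptotic.

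Throughout this section, $0<\varepsilon<\rho$ and $\lambda=\log(\rho/\varepsilon)$.

**3.1. A logarithmic test function.** The following estimate is the only computation in the proof.

**Lemma 3.1.** *Let $q\in\mathcal V$ be such that $Q=\|q\|_{H^2(B_\rho)}$ is finite. Then*

$$\big|\lambda\,a(e_\varepsilon,q)-2\pi u(0)\overline{q(0)}\big|\le C\big(\sqrt\varepsilon+\|e_\varepsilon\|\big)Q.\tag{3.1}$$

*Proof.* Define the Lipschitz function

$$\phi=\log\frac{\rho}{\max(r,\varepsilon)}\quad\text{in }B_\rho,\qquad\phi=0\quad\text{in }\Omega\setminus B_\rho .$$

It equals $\lambda$ in $B_\varepsilon$, so $(\lambda-\phi)q\in\mathcal V_\varepsilon$. Setting $\psi=\phi\,(q-q(0))$, we deduce from (2.4) that

$$\lambda\,a(e_\varepsilon,q)=a(e_\varepsilon,\phi q)=\overline{q(0)}\,a(e_\varepsilon,\phi)+a(e_\varepsilon,\psi).\tag{3.2}$$

In $B_\rho$ we have $0\le\phi\le\log(\rho/r)$ and $|\nabla\phi|\le1/r$. By (2.8), we also have $|q(0)|\le CQ$ and $|q-q(0)|\le CQ\sqrt r$. Therefore

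$$|\psi|\le CQ\log(\rho/r),\qquad|\nabla\psi|\le\log(\rho/r)\,|\nabla q|+CQ\,r^{-1/2}.$$

Now $\log(\rho/r)\in L^4(B_\rho)$, $r^{-1/2}\in L^2(B_\rho)$, and $\|\nabla q\|_{L^4(B_\rho)}\le CQ$. Hence $\|\psi\|\le CQ$, and the last term of (3.2) is bounded by $C\|e_\varepsilon\|Q$.

It remains to evaluate $a(e_\varepsilon,\phi)$. Let $\langle v\rangle_s$ denote the mean value of $v$ on the circle $r=s$. In polar coordinates,

$$a(e_\varepsilon,\phi)=-\int_0^{2\pi}\!\!\int_\varepsilon^\rho\partial_re_\varepsilon\,dr\,d\theta-k^2\int_{B_\rho}e_\varepsilon\phi=2\pi\langle e_\varepsilon\rangle_\varepsilon-2\pi\langle e_\varepsilon\rangle_\rho-k^2\int_{B_\rho}e_\varepsilon\phi .$$

The last two terms are bounded by $C\|e_\varepsilon\|$, by the trace theorem on the fixed circle $r=\rho$ and because $\|\phi\|_{L^2}\le C$. For the first one, (2.4) and (2.8) give

$$\langle e_\varepsilon\rangle_\varepsilon=\langle u\rangle_\varepsilon=u(0)+O(\sqrt\varepsilon).\tag{3.3}$$

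Substituting in (3.2) yields (3.1). □

**3.2. Variation of the state.** We now use Lemma 3.1 to estimate its own right-hand side.

**Proposition 3.2.** *For $\varepsilon$ small enough, $\|e_\varepsilon\|\le C\lambda^{-1/2}$ and $\|e_\varepsilon\|_*\le C\lambda^{-1}$.*

*Proof.* By (3.1) and (2.8),

$$|a(e_\varepsilon,q)|\le C\lambda^{-1}(1+\|e_\varepsilon\|)\,\|q\|_{H^2(B_\rho)}.\tag{3.4}$$

First, let $q$ solve (2.3) with $F(v)=(v,e_\varepsilon)_*$. Then $a(e_\varepsilon,q)=\|e_\varepsilon\|_*^2$, and $\|q\|_{H^2(B_\rho)}\le C\|e_\varepsilon\|_*$ by Lemma 2.2. Thus (3.4) gives

$$\|e_\varepsilon\|_*\le C\lambda^{-1}(1+\|e_\varepsilon\|).\tag{3.5}$$

Next, take $q=u$. Since $u_\varepsilon\in\mathcal V_\varepsilon$, we have $a(e_\varepsilon,e_\varepsilon)=a(e_\varepsilon,u)$. For $\lambda\ge1$, it follows from (2.5), (3.4), and (3.5) that

$$\|e_\varepsilon\|^2\le|a(e_\varepsilon,u)|+C\|e_\varepsilon\|_*^2\le C\lambda^{-1}(1+\|e_\varepsilon\|^2).$$

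For large $\lambda$, the term $C\lambda^{-1}\|e_\varepsilon\|^2$ is absorbed by the left-hand side. This proves the first bound, and (3.5) gives the second. □

**3.3. The asymptotic expansion.** The choice $q=p$ now gives the theorem of [12].

**Theorem 3.3.** *In the setting of section 2, let $J$ satisfy Hypothesis 1. Then, as $\varepsilon\to0$,*

$$j(\varepsilon)-j(0)=\frac{-2\pi}{\log\varepsilon}\,\Re\big(u_\Omega(x)\overline{p_\Omega(x)}\big)+o\Big(\frac{-1}{\log\varepsilon}\Big).$$

*Proof.* We have $u_\varepsilon=u-e_\varepsilon$ and $\|e_\varepsilon\|_*=O(\lambda^{-1})$. Hypothesis 1 and (2.6) therefore give

$$j(\varepsilon)-j(0)=-\Re L(e_\varepsilon)+o(\lambda^{-1})=\Re\,a(e_\varepsilon,p)+o(\lambda^{-1}).$$

By Lemma 3.1 and the bound $\|e_\varepsilon\|=O(\lambda^{-1/2})$,

$$a(e_\varepsilon,p)=2\pi\lambda^{-1}u(0)\overline{p(0)}+O(\lambda^{-3/2}).$$

Since $x$ is the origin and $\lambda\sim-\log\varepsilon$, the result follows. □

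We thus recover the topological gradient $g=\Re(u_\Omega\overline{p_\Omega})$.

*Remark 3.4.* The same proof covers other shapes, which were first considered for this equation in [11]. Let the hole be $\varepsilon\omega$, where $\omega$ is a Lipschitz open set, $B_\sigma\subset\omega\subset B_1$ for some $0<\sigma<1$, and $\Omega\setminus\varepsilon\overline\omega$ is connected. Let $\mathcal V_\varepsilon$ consist of the functions of $\mathcal V$ that vanish in $\varepsilon\omega$. Only (3.3) has to be changed. We have $\langle e_\varepsilon\rangle_{\sigma\varepsilon}=u(0)+O(\sqrt\varepsilon)$, and the Cauchy–Schwarz inequality gives

$$|\langle e_\varepsilon\rangle_\varepsilon-\langle e_\varepsilon\rangle_{\sigma\varepsilon}|\le\frac1{2\pi}\int_{B_\varepsilon\setminus B_{\sigma\varepsilon}}\frac{|\nabla e_\varepsilon|}{r}\le\Big(\frac{\log(1/\sigma)}{2\pi}\Big)^{1/2}\|e_\varepsilon\| .$$

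Hence Lemma 3.1, Proposition 3.2, and Theorem 3.3 hold unchanged.

## 4. Appendix: existence and uniqueness.

We prove Proposition 2.1 by the usual argument, the Fredholm alternative combined with unique continuation, which is also the one in [12].

Fix $0\le\varepsilon<\rho$, and define the bounded operator $A$ on $\mathcal V_\varepsilon$ by $(Aw,v)=a(w,v)$. Then

$$((I-A)w,v)=(1+k^2)\int_\Omega w\bar v+ik\int_{\Gamma'}w\bar v .$$

The embedding $H^1(\Omega)\to L^2(\Omega)$ and the trace map $H^1(\Omega)\to L^2(\Gamma)$ are compact, so $I-A$ is compact. If $A$ is injective, then $A$ and $A^*$ are isomorphisms. The first solves (2.2). The second, for $\varepsilon=0$, solves (2.3) with the stated bound.

Suppose then that $Aw=0$. We have

$$0=-\Im\big(\bar k\,a(w,w)\big)=\Im k\int_\Omega\big(|\nabla w|^2+|k|^2|w|^2\big)+|k|^2\int_{\Gamma'}|w|^2 .$$

Since $\Im k\ge0$ and $k\ne0$, the function $w$ vanishes on $\Gamma'$. Let $D$ be an open disk centered on $\Gamma_1$ which meets neither $\Gamma_0$ nor $\overline{B_R}$. Extended by zero outside $\Omega$, the function $w$ belongs to $H^1(\Omega_\varepsilon\cup D)$. Every function of $C_c^\infty(\Omega_\varepsilon\cup D)$ defines an element of $\mathcal V_\varepsilon$, so $\Delta w+k^2w=0$ in the connected open set $\Omega_\varepsilon\cup D$. Solutions of this equation are real analytic, and $w$ vanishes on the nonempty open set $D\setminus\overline\Omega$. Hence $w=0$. □
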